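\documentclass[twocolumn,prl]{revtex4}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true]{hyperref}

\def\CC{{\mathbb C}}
\def\EE{{\mathcal E}}
\def\UU{{\mathcal U}}
\def\RR{{\mathcal R}}
\def\OO{{\mathcal O}}
\def\XX{{\mathcal X}}
\def\VV{{\mathcal V}}
\def\WW{{\mathcal W}}
\def\MM{{\mathcal M}}
\def\sld{\mathfrak{sl}_d}
\def\Ad{\mathrm{Ad}}
\def\id{\mathrm{id}}
\DeclareMathOperator{\Trc}{Tr}

\begin{document}

\title{Optimal Elementary Sets for Ancilla-Free Quantum Channel Compiling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many elementary channels are needed to compile every quantum channel to accuracy $\epsilon$ by composition, with free unitary gates and no ancillas. For a qubit we prove that the number is $\Theta(\epsilon^{-5})$. The lower bound allows sequences of any length, and sequences of two elementary channels attain it. This gives the optimal quantitative form of the no-go theorem of Gong, Jiang, and Deng, and it rules out the set of constant size that they proposed. In every odd dimension $d$ the number is $\Theta(\epsilon^{-(d^4-3d^2-2)})$. In even dimension $d\geq4$ we show that the exponent is either this one or larger by exactly three. In all dimensions, sequences of length three reach the optimal order. If sequences may be chosen at random, the number is $\Theta(\epsilon^{-(d^3-2d^2+1)})$ for every $d\geq3$. The proofs rest on a stability estimate for indivisible channels, a construction of such channels with every Kraus rank from $2$ to $d^2-2$ for $d\geq3$, and a degree argument which excludes rank $d^2-1$ when $d$ is odd.
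\end{abstract}
\maketitle

A fixed finite set of gates can approximate every unitary, with sequences of length polylogarithmic in the inverse error \cite{Dawson}. For open systems, one would like a similar set of elementary channels whose compositions approximate every channel, with no ancilla carried from one step to the next. Gong, Jiang, and Deng \cite{Gong} proved that no finite set does this to arbitrary accuracy. Their determinant argument gives an error that depends on the chosen set, and no bound in terms of its size. For a prescribed accuracy $\epsilon$, they proposed $14$ elementary qubit maps depending on $\epsilon$, with sequences of length $O(\frac1\epsilon\log\frac1\epsilon)$. As we explain below, some of these maps are not completely positive. The size of the smallest elementary set has therefore remained undetermined even for one qubit.

More is known about exact factorization. Wolf and Cirac \cite{Wolf} discovered indivisible channels, which are not products of two nonunitary channels. They proved that these exist in every dimension and classified them for qubits (see also Ref.~\cite{Davalos}). Braun \textit{et al.} \cite{Braun} observed that an exactly universal set must include them, and gave continuous universal sets for unital and for extremal qubit channels. Davalos and Ziman \cite{Davalos} split every channel into a Markovian factor and a factor of deficient Kraus rank, and vom Ende \cite{Ende} found a sufficient condition for divisibility in terms of the Kraus subspace. These results do not control approximate factorizations of unbounded length, and they leave open which Kraus ranks admit indivisible channels when $d\geq3$.

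In this paper, we prove matching upper and lower bounds on the size of the elementary set. For qubits, the setting of Theorem 1 of Ref.~\cite{Gong}, the optimal size is of order $\epsilon^{-5}$ and the sequence length can be two. We then treat higher dimensions, where the qubit formula fails to extend because of a topological obstruction. Finally, we obtain sharp bounds for targets of bounded Kraus rank and for randomized compilers.

\textit{Notations}.---Fix $d\geq2$ and put $n=d^2$. A channel is a completely positive (CP), trace-preserving map on the space $M_d$ of complex $d\times d$ matrices. We write $\Ad_A(\rho)=A\rho A^\dagger$. The Kraus space of a CP map $\Phi=\sum_i\Ad_{A_i}$ is $K(\Phi)=\mathrm{span}\{A_i\}$, and its dimension is the Kraus rank, or simply the rank. Channels of rank one are unitary. Let $\RR_k$ be the compact set of channels of rank at most $k$. A nonunitary channel is \textit{indivisible} if each of its factorizations into two channels has a unitary factor.

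Distances are measured in the diamond norm. Asymptotic statements refer to $\epsilon\to0$, with constants depending on $d$, so they hold equally for the Schatten one-norm distance of Ref.~\cite{Gong}. A \textit{sequence of length $L$} over a finite set $\mathcal C$ of channels is a product
\begin{equation}\label{eq:word}
\UU_L\EE_L\cdots\UU_1\EE_1\UU_0,\qquad \EE_j\in\mathcal C,
\end{equation}
where the $\UU_j$ are arbitrary unitary channels. The set $\mathcal C$ \textit{$\epsilon$-compiles} a family of targets if each target is within $\epsilon$ of a sequence of some length. Let $N_d(\epsilon)$ be the least size of a set that $\epsilon$-compiles all channels. The set may depend on $\epsilon$ in any way. Our exponents are expressed through
\begin{equation}
\beta_k=(n-1)(n-2)-(n-k)^2,
\end{equation}
which for $2\leq k\leq n$ counts the parameters of a rank-$k$ channel up to unitaries on both sides.

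\textit{The optimal size of an elementary set}.---Our main result is the following.

\textbf{Theorem 1.} (1) For qubits,
\begin{equation}
N_2(\epsilon)=\Theta(\epsilon^{-5}),
\end{equation}
and the upper bound is attained with sequences of length two.

(2) For every $d\geq3$ there is an integer $\alpha_d$ such that $N_d(\epsilon)=\Theta(\epsilon^{-\alpha_d})$, and the upper bound is attained with sequences of length at most three. For odd $d$,
\begin{equation}
\alpha_d=d^4-3d^2-2.
\end{equation}
For even $d$, we have $\alpha_d=d^4-3d^2+1$ if an indivisible channel of rank $d^2-1$ exists, and $\alpha_d=d^4-3d^2-2$ otherwise.

\textit{Idea of the proof.} Complete proofs of all theorems are in the Supplementary Materials. Call $\Phi$ \textit{rigid} if the only matrices that map $K(\Phi)$ into itself, by left or by right multiplication, are scalars. Take a target near a rigid indivisible channel and of the same rank $k$, and cut an approximating sequence at any position. We show that one of the two halves is within $O(\epsilon)$ of a unitary. Sliding the cut along the sequence then finds a single elementary channel that equals the target up to unitaries and an error $O(\epsilon)$, whatever the length. This forces $\Omega(\epsilon^{-\beta_k})$ elements. Conversely, every channel is a depolarizing channel composed with an element of $\RR_{n-1}$, so $O(\epsilon^{-\beta_{n-1}})$ elements suffice. For qubits the bounds meet at $\beta_3=5$. For odd $d$, Theorem 2 below makes them meet at $\beta_{n-2}$.

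Part (1) says that any $N$ qubit channels miss some target by at least $cN^{-1/5}$, for an absolute constant $c>0$, and that this rate is best possible. It implies Theorem 1(1) of Ref.~\cite{Gong}. It also supplies the finite set asserted in their Theorem 1(2), with the length reduced to two. Length one would cost $\Omega(\epsilon^{-6})$ elements, since qubit channels have twelve parameters and two unitaries supply six.

The lower bound contradicts the further claim of Ref.~\cite{Gong} that the size can be independent of $\epsilon$. The discrepancy comes from complete positivity. Their map $\EE_{13}$ acts on Bloch vectors as $\mathrm{diag}(1,1,1-\delta)$. Its Pauli expansion gives $\Ad_{\sigma_z}$ the weight $-\delta/4$, so it is not a channel. By Theorem 1, no other choice of boundedly many channels can replace that construction.

The free unitaries in Eq.~\eqref{eq:word} do not affect the order of $N_d(\epsilon)$. An $O(\epsilon)$-net of unitary channels has only $O(\epsilon^{-(n-1)})$ elements and can be added to $\mathcal C$. Every target is then approximated by a product of at most six members of the set, or four for a qubit.

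\textit{Kraus ranks of indivisible channels}.---Every indivisible qubit channel has rank $3=d^2-1$ \cite{Wolf,Davalos}. Odd dimensions show the opposite pattern.

\textbf{Theorem 2.} Let $d\geq3$.

(1) For each $k$ with $2\leq k\leq d^2-2$, there is a rigid indivisible channel of rank $k$.

(2) If $d$ is odd, every channel of rank at most $d^2-1$ is a product of two channels of rank at most $d^2-2$.

Channels of full rank are divisible \cite{Wolf}. Hence in odd dimension the ranks of indivisible channels are exactly $2,\dots,d^2-2$.

We prove part (1) by adding one weak Kraus operator at a time along a generic flag of subspaces. For part (2), we reduce to the case where the Kraus space consists of all traceless matrices. Factorizations then correspond to preimages under a proper map of degree zero. There are always two trivial preimages, in which one factor has rank one, and the ratio of their local degrees is $(-1)^{(n-1)(n-2)/2}$. For odd $d$ they cannot cancel, so another factorization exists.

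\textit{Bounded rank and randomized compiling}.---In two natural variants of the problem the parity of $d$ plays no role, and we obtain exact exponents for all multi-qubit systems as well. Let $N_{d,k}(\epsilon)$ be the least size of a set that $\epsilon$-compiles $\RR_k$. Let $N_d^{\rm mix}(\epsilon)$ be the least size of a set for which every channel is within $\epsilon$ of a convex combination of sequences.

\textbf{Theorem 3.} Let $d\geq3$.

(1) $N_{d,k}(\epsilon)=\Theta(\epsilon^{-\beta_k})$ for $2\leq k\leq d^2-2$.

(2) $N_d^{\rm mix}(\epsilon)=\Theta(\epsilon^{-(d^3-2d^2+1)})$.

Both upper bounds are attained with sequences of length one.

The exponent in part (2) is $\beta_d/2$. The index $d$ appears because extreme channels have rank at most $d$ \cite{Choi}. The factor $1/2$ is the quadratic gain from mixing, known for unitaries and pure states from the work of Campbell \cite{Campbell}, Hastings \cite{Hastings}, and Akibue, Kato, and Tani \cite{Akibue}. Our lower bound shows that composition, at any length, brings no further gain in the exponent.

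\textit{Discussion and conclusion}.---For unitary gates, longer sequences compensate for a small elementary set. For channels we have shown that, in the worst case, lengths beyond three save at most a constant factor in the size of the set. The optimal exponent is $5$ for a qubit and $52$ for a qutrit, and randomization lowers the latter to $10$.

Some questions remain open. For even $d\geq4$ we have not decided which alternative in Theorem 1 holds. For two qubits, for example, the exponent is $206$ or $209$. Theorem 3 does not cover $d=2$, where there is no indivisible channel of rank two. Finally, our constants come from compactness arguments, and we have not estimated their dependence on $d$.

\clearpage
\onecolumngrid
\begin{center}
{\large\bf Supplementary Materials for: Optimal Elementary Sets for Ancilla-Free Quantum Channel Compiling}
\end{center}

Sections A and B establish general lower and upper bounds. Section C proves Theorem 2, and Sections D and E deduce Theorems 1 and 3.

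We use the following additional notation. We regard the Choi matrix $J(X)$ of a linear map $X$ as an operator on the Hilbert--Schmidt space $M_d$, so that $J(\Ad_A)=|A\rangle\langle A|$. For a CP map, $J(\Phi)\geq0$ has range $K(\Phi)$. For a channel, $\Trc J(\Phi)=d$. In general $\|J(X)\|_1\leq d\|X\|_\diamond$. The dual map is $X^*$, so $\Ad_A^*=\Ad_{A^\dagger}$.

For subspaces of $M_d$, the symbol $KK'$ denotes the span of all products. Thus $K(\Phi\Psi)=K(\Phi)K(\Psi)$. We write $P_K$ for the orthogonal projection onto $K$, $\sld$ for the traceless matrices, and
\[
K^\circ=\{W:\Trc(WA)=0\text{ for all }A\in K\}.
\]

Let $S_k=\{(A_1,\dots,A_k):\sum_iA_i^\dagger A_i=I\}$ and $\pi(A_1,\dots,A_k)=\sum_i\Ad_{A_i}$, so that $\pi(S_k)=\RR_k$. The Stiefel manifold $S_k$ is compact, connected, and real analytic, of dimension $2nk-n$. In particular, a polynomial in the real coordinates that is nonzero somewhere on $S_k$ is nonzero on a dense subset. For example, linearly independent tuples are dense when $k\leq n$.

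\section*{A. Stability of indivisible channels}

Write $K\prec K'$ if $K\subseteq K'$ and each of the inclusions $KB\subseteq K'$ and $BK\subseteq K'$ forces the matrix $B$ to be scalar. A channel $\Phi$ is rigid exactly when $K(\Phi)\prec K(\Phi)$. The relation $K\prec K'$ implies $K\prec K$ and $K'\prec K'$. It also implies $Kg\prec K'g$ for invertible $g$. With $N=(K')^\circ$, the two inclusions say that $B\in(NK)^\circ$ and $B\in(KN)^\circ$, respectively. Hence
\begin{equation}\label{eq:prec}\tag{A1}
K\prec K'\iff NK=KN=\sld .
\end{equation}
Products of a Kraus space with its complement also underlie the divisibility criterion of Ref.~\cite{Ende}.

Let $u(\Psi)$ be the distance from $\Psi$ to the set of unitary channels. For a CP map $\Psi=\sum_i\Ad_{A_i}$, define its weight outside $K$ by
\[
\ell_K(\Psi)=\Trc[(1-P_K)J(\Psi)]=\sum_i\|(1-P_K)(A_i)\|_2^2 .
\]
This quantity is linear in $\Psi$, and $\ell_{K(\Phi)}(\Phi)=0$. Therefore
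\begin{equation}\label{eq:leak}\tag{A2}
0\leq\ell_{K(\Phi)}(\Psi)\leq d\,\|\Psi-\Phi\|_\diamond .
\end{equation}

\textit{Lemma 1.} Let $\Phi_0$ be indivisible and let $K(\Phi_0)\prec K_*$. There are $\eta,C>0$ with the following property. If a subspace $K$ and channels $\Psi_1,\Psi_2$ satisfy $\|P_K-P_{K_*}\|\leq\eta$ and $\|\Psi_1\Psi_2-\Phi_0\|_\diamond\leq\eta$, then
\[
\min\{u(\Psi_1),u(\Psi_2)\}\leq C\,\ell_K(\Psi_1\Psi_2).
\]

\begin{proof}
We first show that every channel $\Psi$ satisfies
\begin{equation}\label{eq:unit}\tag{A3}
u(\Psi)\leq3\tau,\qquad \tau=d-\lambda_{\max}(J(\Psi)).
\end{equation}
Take Kraus operators $B_j$ from a spectral decomposition of $J(\Psi)$, with $B_1$ belonging to the largest eigenvalue. Then $R=\sum_{j\geq2}B_j^\dagger B_j$ has trace $\tau$, and $B_1=U\sqrt{I-R}$ for a unitary $U$. Thus $\|B_1-U\|\leq\|R\|\leq\tau$, and $\|\Psi-\Ad_U\|_\diamond\leq2\|B_1-U\|+\|R\|\leq3\tau$.

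Suppose that the lemma fails. Then there are subspaces $K_m\to K_*$ and channels with $\Psi_{1,m}\Psi_{2,m}\to\Phi_0$ such that
\begin{equation}\label{eq:contra}\tag{A4}
\min\{u(\Psi_{1,m}),u(\Psi_{2,m})\}>m\,\ell_{K_m}(\Psi_{1,m}\Psi_{2,m}).
\end{equation}
Pass to a subsequence along which both factors converge. Since $\Phi_0$ is indivisible, one of the limits is unitary. Suppose it is the second. After moving a fixed unitary from one factor to the other, we may assume $\Psi_{2,m}\to\id$ and $\Psi_{1,m}\to\Phi_0$.

Define operators $Q_m\geq0$ on $M_d$ by $\langle B|Q_m|B\rangle=\ell_{K_m}(\Psi_{1,m}\Ad_B)$. They converge to an operator with kernel $\{B:K(\Phi_0)B\subseteq K_*\}=\CC I$. Hence, for large $m$, the second smallest eigenvalue of $Q_m$ is at least some fixed $\gamma>0$. This gives $Q_m\geq\gamma(1-|v_m\rangle\langle v_m|)$ for a unit vector $v_m$, and so
\[
\ell_{K_m}(\Psi_{1,m}\Psi_{2,m})=\Trc[Q_mJ(\Psi_{2,m})]
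\geq\gamma\,[d-\lambda_{\max}(J(\Psi_{2,m}))]\geq\frac\gamma3\,u(\Psi_{2,m}).
\]
This contradicts Eq.~\eqref{eq:contra} for $m>3/\gamma$. If the first limit is unitary, the same argument applies to the form $B\mapsto\ell_{K_m}(\Ad_B\Psi_{2,m})$, whose limit has kernel $\{B:BK(\Phi_0)\subseteq K_*\}=\CC I$.
\end{proof}

\textit{Lemma 2.} Let $\Phi_0$ be a rigid indivisible channel of rank $k$. It has an open neighborhood $\OO$ in $\RR_k$ such that, for each fixed nonempty open $\OO'\subseteq\OO$, any set that $\epsilon$-compiles $\OO'$ has $\Omega(\epsilon^{-\beta_k})$ elements.

\begin{proof}
Take $\eta$ and $C$ from Lemma 1 with $K_*=K(\Phi_0)$. Choose $\OO$ so that each $\Phi\in\OO$ has rank $k$ and satisfies
\[
\|\Phi-\Phi_0\|_\diamond\leq\eta/2,\qquad\|P_{K(\Phi)}-P_{K_*}\|\leq\eta,\qquad u(\Phi)\geq u(\Phi_0)/2 .
\]
Put $\delta=Cd\epsilon$, and let $\epsilon\leq\eta/2$ be so small that $\epsilon+\delta<u(\Phi_0)/2$.

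Let $\Psi$ be a sequence over $\mathcal C$ within $\epsilon$ of $\Phi\in\OO$. Then $u(\Psi)>\delta$, so its length $L$ is positive. Write $\Psi=F_L\cdots F_1$, where each $F_j$ has the form $\UU\EE\UU'$ with $\EE\in\mathcal C$. For $0\leq j\leq L$ put $\Psi_{>j}=F_L\cdots F_{j+1}$ and $\Psi_{\leq j}=F_j\cdots F_1$, with empty products equal to $\id$. Lemma 1 with $K=K(\Phi)$ and Eq.~\eqref{eq:leak} give
\[
\min\{u(\Psi_{>j}),u(\Psi_{\leq j})\}\leq\delta\qquad(0\leq j\leq L).
\]
Let $j$ be the least index with $u(\Psi_{>j})\leq\delta$. It exists because $\Psi_{>L}=\id$, and it is positive because $\Psi_{>0}=\Psi$. By minimality, $u(\Psi_{\leq j-1})\leq\delta$. Now replace the outer factors in $\Psi=\Psi_{>j}F_j\Psi_{\leq j-1}$ by nearest unitary channels. We obtain
\begin{equation}\label{eq:one}\tag{A5}
\|\Phi-\UU\EE\UU'\|_\diamond\leq(1+2Cd)\epsilon
\end{equation}
for some $\EE\in\mathcal C$ and some unitary channels $\UU,\UU'$. The constant does not depend on $L$ or $\mathcal C$.

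For each $\EE$, the set of all $\UU\EE\UU'$ is covered by $O(\epsilon^{-2(n-1)})$ balls of radius $\epsilon$, uniformly in $\EE$. Hence $\OO'$ is covered by $O(|\mathcal C|\epsilon^{-2(n-1)})$ balls of radius $O(\epsilon)$.

Finally, view a tuple in $\pi^{-1}(\OO')$ as an $n\times k$ matrix $A$ of full column rank, so that $J=AA^\dagger$. The equation $\dot AA^\dagger+A\dot A^\dagger=0$ holds exactly when $\dot A=AH$ with $H$ anti-Hermitian. So the differential of $\pi$ has rank $D=2nk-n-k^2$ there, and $\OO'$ contains a smoothly embedded $D$-dimensional disk. Covering this disk takes $\Omega(\epsilon^{-D})$ balls of radius $O(\epsilon)$. Since $D-2(n-1)=\beta_k$, the lemma follows.
\end{proof}

\section*{B. Nets up to unitary gates}

Give $S_k$ its induced Riemannian metric. The compact group $\Gamma=U(k)\times SU(d)\times SU(d)$ acts on it isometrically by $A_i\mapsto\sum_jw_{ij}UA_jV^\dagger$. This changes the channel $\Phi=\pi(A)$ into $\Ad_U\Phi\,\Ad_{V^\dagger}$.

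\textit{Lemma 3.} For $2\leq k\leq n$ and $0<\delta<1$, there is a set $F\subset S_k$ of size $O(\delta^{-\beta_k})$ such that $\Gamma F$ is a $\delta$-net of $S_k$. Consequently, a set of $O(\epsilon^{-\beta_k})$ channels $\epsilon$-compiles $\RR_k$ with sequences of length one.

\begin{proof}
We first find an orbit of dimension $\dim\Gamma$. Choose $0<t_1<\dots<t_d<1/2$ and put
\[
B=\sum_jt_j|j+1\rangle\langle j|,\qquad A=\sqrt{I-B^\dagger B},\qquad\Lambda=\Ad_A+\Ad_B,
\]
with indices modulo $d$. The matrices $A$ and $B$ are orthogonal and have different norms, so each spans an eigenspace of $J(\Lambda)$. If $\Ad_U\Lambda\,\Ad_{V^\dagger}=\Lambda$, it follows that $UAV^\dagger=e^{ia}A$ and $UBV^\dagger=e^{ib}B$ for real $a,b$. The first equation gives $VA^2V^\dagger=A^2$, so $V$ is diagonal and $U=e^{ia}V$. The second says that $V_{j+1,j+1}/V_{jj}$ is independent of $j$, and hence is a $d$th root of unity. Only finitely many pairs in $SU(d)\times SU(d)$ satisfy these conditions.

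The linear map $(H,H')\mapsto[H,\Lambda(\cdot)]-\Lambda([H',\cdot])$ is therefore injective on $\mathfrak{su}(d)\oplus\mathfrak{su}(d)$. It remains injective under small changes of $\Lambda$. Perturb $(A,B,0,\dots,0)$ to a linearly independent tuple $x\in S_k$. Since $U(k)$ acts freely on such tuples, the stabilizer of $x$ in $\Gamma$ is discrete. The normal space $\nu$ to the orbit $\Gamma x$ at $x$ has dimension $2nk-n-k^2-2(n-1)=\beta_k$.

We finish with the standard slice argument for isometric actions. In any orbit, take a point $y$ nearest to $x$. A shortest geodesic from $x$ to $y$ realizes the distance between the two orbits, so it is perpendicular to $\Gamma x$ at $x$. Thus every orbit meets the image under $\exp_x$ of the ball of radius $\mathrm{diam}\,S_k$ in $\nu$. The map $\exp_x$ is Lipschitz on this ball, and the image of a sufficiently fine grid is the required set $F$. As $\pi$ is Lipschitz, the set $\pi(F)$ with $\delta$ a small multiple of $\epsilon$ proves the last assertion.
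\end{proof}

\section*{C. Proof of Theorem 2}

\subsection*{I. Indivisible channels of ranks $2$ to $n-2$}

\textit{Lemma 4.} For $d\geq3$ there are subspaces $K_2\prec K_3\prec\dots\prec K_{n-2}$ of $M_d$, with $\dim K_k=k$, such that $K_2$ contains an invertible matrix.

\begin{proof}
The variety of complete flags in $M_d$ is irreducible. By Eq.~\eqref{eq:prec}, each condition $K_k\prec K_{k+1}$ says that two multiplication maps into $\sld$ are surjective, so it is Zariski open. The condition on $K_2$ is open and nonempty. It therefore suffices to satisfy $K_k\prec K_{k+1}$ for each $2\leq k\leq n-3$ separately. Equivalently, given $a,b\geq2$ with $a+b=n-1$, we need subspaces $K,N$ of dimensions $a,b$ with $KN=NK=\sld$. By symmetry assume $a\leq b$, so that $b\geq\lfloor n/2\rfloor$.

Let $Z=\mathrm{diag}(1,\omega,\dots,\omega^{d-1})$ with $\omega=e^{2\pi i/d}$, and let $P=\mathrm{span}\{I,Z\}$. Let $Q$ be spanned by the matrices $|i\rangle\langle j|+|j\rangle\langle i|$ with $i<j$, the powers $Z^m$ with $m$ odd and $1\leq m\leq d-2$, and the power $Z^{d-2}$. Then
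\[
\dim Q=d(d-1)/2+\lfloor d/2\rfloor=\lfloor n/2\rfloor .
\]
The entries of $Z$ are distinct, so both $PQ$ and $QP$ contain every off-diagonal matrix unit. Their diagonal parts are spanned by $Z,\dots,Z^{d-1}$. Hence $PQ=QP=\sld$.

Choose $K$ of dimension $a$ with $P\subseteq K\subseteq Q^\circ$, and then $N$ of dimension $b$ with $Q\subseteq N\subseteq K^\circ$. This is possible because $\dim Q\leq b$ and $a+b<n$. Both $KN$ and $NK$ are traceless and contain $\sld$.
\end{proof}

We construct indivisible channels $\Phi_k$ with $K(\Phi_k)=K_k$ by induction. Along the way we multiply the whole flag on the right by invertible matrices, which preserves its properties. Each $\Phi_k$ is rigid, because $K_k\prec K_k$.

\textit{Rank two.} Take a basis $A_1,A_2$ of $K_2$ and multiply the flag by $(A_1^\dagger A_1+A_2^\dagger A_2)^{-1/2}$. Then $K_2$ is the Kraus space of a channel $\Phi_2$. Suppose that $\Phi_2$ is a product of two nonunitary channels with Kraus spaces $E$ and $E'$, so that $EE'=K_2$ and $\dim E,\dim E'\geq2$.

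Some product $AB$ with $A\in E$ and $B\in E'$ is invertible. Indeed, the determinant on $K_2$ is a nonzero binary form, and hence a product of nonzero linear forms. If $\det(AB)$ vanished identically on $E\times E'$, one of these linear forms would vanish on all products, contradicting $EE'=K_2$.

For such $A$ and $B$, the inclusion $EB\subseteq K_2$ is an equality by dimension. Hence $K_2B^{-1}E'\subseteq K_2$. The space $B^{-1}E'$ contains a nonscalar matrix, contradicting $K_2\prec K_2$. So $\Phi_2$ is indivisible.

\textit{From rank $k$ to rank $k+1$, for $k\leq n-3$.} Choose $B\in K_{k+1}\setminus K_k$. For $t>0$ put
\[
g_t=(I+tB^\dagger B)^{-1/2},\qquad\Phi^{(t)}=(\Phi_k+t\,\Ad_B)\Ad_{g_t}.
\]
This is a channel with Kraus space $K=K_{k+1}g_t$. As $t\to0$ we have $\Phi^{(t)}\to\Phi_k$ and $K\to K_{k+1}$. Apply Lemma 1 with $\Phi_0=\Phi_k$ and $K_*=K_{k+1}$. For small $t$, every factorization $\Phi^{(t)}=\Psi_1\Psi_2$ satisfies $\min_iu(\Psi_i)\leq C\ell_K(\Phi^{(t)})=0$. Hence $\Phi^{(t)}$ is indivisible. Call it $\Phi_{k+1}$ and multiply the flag by $g_t$. This proves part (1).

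\subsection*{II. Factorization at rank $n-1$ in odd dimension}

We encode two positive operators with orthogonal ranges by their difference and then count solutions by degree. Both devices are familiar from complementarity problems \cite{Cottle}. We use two standard facts.

(a) A proper continuous map between oriented manifolds of equal dimension, with connected target, has a degree. The degree is zero if the map is not surjective, and it equals the sum of the local degrees over any finite fiber \cite{Dold}.

(b) Semialgebraic maps do not increase dimension, and a semialgebraic set is a finite union of smooth submanifolds \cite{BCR}. In particular, removing a closed semialgebraic set of codimension at least two from a connected open subset of Euclidean space leaves a dense connected open subset.

\textit{Lemma 5.} Let $d\geq3$ be odd. Every CP map with Kraus space $\sld$ is a product of two CP maps of rank at most $n-2$.

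\begin{proof}
\textit{Step 1: a proper map.} Consider the two real vector spaces of Hermiticity-preserving maps
\[
\XX=\{X:X^*(I)=0\},\qquad\VV=\{Y:\text{the range of }J(Y)\text{ lies in }\sld\}.
\]
An element of $\XX$ is an arbitrary real linear map from Hermitian matrices to traceless Hermitian matrices. Thus $\dim\XX=n(n-1)$, while $\dim\VV=(n-1)^2$. The CP maps with Kraus space $\sld$ form an open convex cone $\VV_+\subset\VV$.

Write $X=X_+-X_-$, where $J(X_\pm)$ are the positive and negative parts of $J(X)$, and define
\begin{equation}\tag{C1}
\mu(X)=X_+\circ X_-^* .
\end{equation}
If $A_i$ and $B_j$ are Kraus operators of $X_+$ and $X_-$, then $\mu(X)$ has Kraus operators $A_iB_j^\dagger$. These are traceless, because $A_i$ is orthogonal to $B_j$. So $\mu:\XX\to\VV$ is a continuous semialgebraic map whose values are CP, and $\mu(-X)=\mu(X)^*$.

Put $R=X_+^*(I)=X_-^*(I)$. Then $\Trc R=\|J(X)\|_1/2$, and
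\[
\Trc[\mu(X)(I)]=\Trc[X_+(R)]=\Trc R^2\geq\frac{\|J(X)\|_1^2}{4d}.
\]
Hence $\mu$ is proper.

\textit{Step 2: removing the unitary freedom.} The connected group $G=PU(d)$ acts linearly on $\XX$ by $X\mapsto X\Ad_U$. This conjugates $J(X)$ by a unitary, so it sends $X_\pm$ to $X_\pm\Ad_U$ and preserves $\mu$.

If a nonscalar $U$ fixes $X$, then $X$ annihilates the range of $\Ad_U-\id$. That range has dimension $n-\sum_im_i^2\geq2d-2$, where the $m_i$ are the eigenvalue multiplicities of $U$. Thus $G$ acts freely outside the closed set
\[
\Sigma=\{X\in\XX:\dim\ker X\geq2d-2\}.
\]
This is the set of real $(n-1)\times n$ matrices of matrix rank at most $n-2d+2$, which has codimension $(2d-2)(2d-3)$. For $d\geq3$ this number is at least $n+1$, so $\dim\Sigma\leq(n-1)^2-2$.

By properness, $\mu(\Sigma)$ is closed. By fact (b), the set $\WW=\VV\setminus\mu(\Sigma)$ is open, dense, and connected, and $\WW\cap\VV_+$ is connected. Since $\Sigma=-\Sigma$, the set $\WW$ is invariant under $Y\mapsto Y^*$.

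The quotient $\MM=\mu^{-1}(\WW)/G$ is a manifold of dimension $n(n-1)-(n-1)=\dim\VV$. Orientations of $\XX$ and of the Lie algebra of $G$ orient it, because $G$ is connected. The induced map $\bar\mu:\MM\to\WW$ is proper. It misses the nonempty set $\WW\cap(-\VV_+)$, so
\begin{equation}\label{eq:deg}\tag{C2}
\deg\bar\mu=0 .
\end{equation}

\textit{Step 3: the trivial factorizations.} Let $\XX_1\subset\XX$ be the open set where $J(X)$ has $n-1$ positive eigenvalues and one negative eigenvalue. We claim that $\mu$ induces a homeomorphism $\XX_1/G\to\VV_+$. For $Y\in\VV_+$ put
\[
h=(Y^*(I))^{1/4}>0,\qquad s(Y)=Y\Ad_{h^{-1}}-\Ad_h .
\]
The two terms have Kraus spaces $\sld h^{-1}$ and $\CC h$, which are orthogonal. Also $s(Y)^*(I)=h^{-1}h^4h^{-1}-h^2=0$. Thus $s$ is a continuous map into $\XX_1$ with $\mu(s(Y))=Y$.

Conversely, let $X\in\XX_1$, and write $X_-=\Ad_B$ and $Y=\mu(X)$. Since $n-1>n-d$, the $n-1$ independent Kraus operators of $X_+$ have no common kernel vector. So $B^\dagger B=X_+^*(I)>0$, and $Y=X_+\Ad_{B^\dagger}$ lies in $\VV_+$. Moreover $Y^*(I)=BX_+^*(I)B^\dagger=(BB^\dagger)^2$. Hence $B=hU$ with $U$ unitary, and $X=s(Y)\Ad_U$. This proves the claim.

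Since $\WW\cap\VV_+$ is connected, $\bar\mu$ has the same local degree $\sigma\in\{1,-1\}$ at all points $[s(Y)]$ with $Y\in\WW\cap\VV_+$. Each such $Y$ also has exactly one preimage in $(-\XX_1)/G$, namely $[-s(Y^*)]$.

\textit{Step 4: the signs.} The map $X\mapsto-X$ commutes with $G$, and it preserves the orientation of $\XX$ because $n(n-1)$ is even. It therefore preserves the orientation of $\MM$.

Choose a basis $F_a$ of $\sld$ consisting of Hermitian matrices. Elements of $\VV$ are the maps $\rho\mapsto\sum_{ab}y_{ab}F_a\rho F_b$ with $y$ Hermitian of size $n-1$, and $Y\mapsto Y^*$ is complex conjugation of $y$. Its determinant is $(-1)^{(n-1)(n-2)/2}$. For odd $d$ we have $4\mid n-1$, so this determinant is $1$.

The identity $\mu(-X)=\mu(X)^*$ now shows that the local degree at $[-s(Y^*)]$ is also $\sigma$. If these two points formed the whole fiber over $Y$, the degree would be $2\sigma$, contradicting Eq.~\eqref{eq:deg}. Hence each $Y\in\WW\cap\VV_+$ equals $\mu(X)$ for some $X\notin\XX_1\cup(-\XX_1)$.

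\textit{Step 5: the ranks.} Let $r_\pm$ be the Kraus ranks of $X_\pm$ for this $X$. Then $r_++r_-\leq n$, and $r_+r_-\geq n-1$ because $Y$ has rank $n-1$. If either rank were one, the other would be $n-1$, and $X$ would lie in $\XX_1\cup(-\XX_1)$. So both are at least two, and both are at most $n-2$.

Finally, approximate an arbitrary $Y\in\VV_+$ by points of $\WW\cap\VV_+$. By properness, the corresponding maps $X$ have a convergent subsequence. The bounds $r_\pm\leq n-2$ pass to the limit, which gives the required factorization $Y=X_+X_-^*$.
\end{proof}

Call a channel $\Phi$ \textit{regular} if $K(\Phi)^\circ=\CC W$ with $W$ invertible. Regular channels have rank $n-1$, and they are dense in $\RR_{n-1}$. To see the density, associate with a tuple in $S_{n-1}$ the matrix $W$ defined by $\Trc(WA)=\det(A_1,\dots,A_{n-1},A)$, where matrices are regarded as vectors in $\CC^n$. Then $\det W$ is a polynomial in the tuple. It is nonzero at the normalized tuple of nonidentity Weyl operators, which spans $\sld$.

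Let $d$ be odd and let $\Phi$ be regular. The map $\Ad_W\Phi$ has Kraus space $\sld$. Factor it by Lemma 5 and absorb $\Ad_{W^{-1}}$ into the left factor. This gives $\Phi=\Lambda_1\Lambda_2$ with CP maps of rank at most $n-2$.

We normalize the factors as in Theorem 12 of Ref.~\cite{Wolf}. Stack a minimal family of Kraus operators of $\Lambda_1$ into a column, and write this column as $VT$ with $V$ an isometry and $T\geq0$. Then $\Lambda_1=\Psi_1\Ad_T$ for a channel $\Psi_1\in\RR_{n-2}$. The CP map $\Psi_2=\Ad_T\Lambda_2$ has rank at most $n-2$. It preserves the trace, because $\Psi_1$ and $\Psi_1\Psi_2=\Phi$ do. The set of products of two elements of $\RR_{n-2}$ is compact and contains all regular channels, so it contains $\RR_{n-1}$. This proves part (2).

\section*{D. Proof of Theorem 1}

We begin with a simple version of the boundary decomposition of Ref.~\cite{Davalos}. Put $\Delta(\rho)=\Trc(\rho)I/d$ and $\mathcal D_p=(1-p)\id+p\Delta$. Every channel $\Phi$ can be written as
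\begin{equation}\label{eq:dep}\tag{D1}
\Phi=\mathcal D_p\Phi',\qquad0\leq p\leq1,\quad\Phi'\in\RR_{n-1}.
\end{equation}
For $\Phi=\Delta$ take $p=1$. Otherwise, let $\Phi'$ be the last channel on the ray from $\Delta$ through $\Phi$. Its Choi matrix is singular, and $\Phi=(1-p)\Phi'+p\Delta=\mathcal D_p\Phi'$ for some $p$. A grid of $O(1/\epsilon)$ values of $p$ approximates every $\mathcal D_p$ within $\epsilon/3$. We now distinguish two cases.

\textit{Case 1: some regular channel is indivisible.} Its Kraus space $K$ satisfies $WK=KW=\sld$, so it is rigid by Eq.~\eqref{eq:prec}. Lemma 2 gives $N_d(\epsilon)=\Omega(\epsilon^{-\beta_{n-1}})$. Equation~\eqref{eq:dep} and Lemma 3 give a set of size $O(\epsilon^{-\beta_{n-1}}+\epsilon^{-1})$ that works with sequences of length two. The exponent is therefore $\beta_{n-1}=d^4-3d^2+1$.

\textit{Case 2: $d\geq3$ and no regular channel is indivisible.} Factor a regular channel into two nonunitary channels with Kraus spaces $E$ and $E'$. Then $E'\subseteq(WE)^\circ$, so $\dim E+\dim E'\leq n$. Both dimensions are at least two, so both are at most $n-2$. By density and compactness, every element of $\RR_{n-1}$ is a product of two elements of $\RR_{n-2}$. If the product has rank $n-1$, neither factor can be unitary. Thus no channel of rank $n-1$ is indivisible.

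By Eq.~\eqref{eq:dep}, every channel now has the form $\mathcal D_p\Psi_1\Psi_2$ with $\Psi_1,\Psi_2\in\RR_{n-2}$. Approximate each factor within $\epsilon/3$. By Lemma 3, a set of size $O(\epsilon^{-\beta_{n-2}}+\epsilon^{-1})$ suffices, with sequences of length three. Theorem 2(1) and Lemma 2 give the matching lower bound. The exponent is therefore $\beta_{n-2}=d^4-3d^2-2$.

For $d=2$, the channel $\rho\mapsto(\rho^T+\Trc(\rho)I)/3$ is indivisible by Corollary 10 of Ref.~\cite{Wolf}. Its Kraus space consists of the symmetric matrices, so it is regular with $W=\sigma_y$. Case 1 applies and proves part (1).

For odd $d$, Theorem 2(2) places us in Case 2. For even $d\geq4$, we have shown that Case 1 holds exactly when an indivisible channel of rank $n-1$ exists. This proves part (2).

\section*{E. Proof of Theorem 3}

Part (1) follows from Theorem 2(1) together with Lemmas 2 and 3. For part (2), note that $\beta_d/2=d^3-2d^2+1$, and that $2\leq d\leq n-2$.

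\textit{Upper bound.} Take $F\subset S_d$ from Lemma 3, and let $\mathcal K$ be the convex hull of $\pi(\Gamma F)$. This compact set consists of mixtures of sequences of length one over $\pi(F)$.

Let $\lambda$ be a real linear functional on Hermiticity-preserving maps, of dual norm at most one. Its maximum over all channels is attained at an extreme channel, and extreme channels have rank at most $d$ \cite{Choi}. So this maximum equals the maximum of $f=\lambda\circ\pi$ on $S_d$. The gradient of $f$ vanishes at a maximizer. Its second derivative along unit-speed geodesics is bounded by a constant independent of $\lambda$. Since $\Gamma F$ is a $\delta$-net, every channel $\Phi$ satisfies
\[
\lambda(\Phi)\leq\max_{\mathcal K}\lambda+O(\delta^2),
\]
uniformly in $\lambda$. By the separation theorem, $\Phi$ is within $O(\delta^2)$ of $\mathcal K$. Taking $\delta$ to be a small multiple of $\sqrt\epsilon$ gives $N_d^{\rm mix}(\epsilon)=O(\epsilon^{-\beta_d/2})$.

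\textit{Lower bound.} Take a rigid indivisible channel of rank $d$ from Theorem 2(1), and its neighborhood $\OO$ from Lemma 2. The tuples in $S_d$ for which the $d^2$ matrices $A_i^\dagger A_j$ are linearly independent are dense, since this is a polynomial nonvanishing condition satisfied by $A_i=|1\rangle\langle i|$. (It is Choi's criterion for extremality \cite{Choi}.) Choose such a tuple whose channel $\Phi_1$ lies in $\OO$.

The linear map $Y\mapsto Y^*(I)$ is then injective on the Hermiticity-preserving maps whose Choi matrix is supported on $K(\Phi_1)$. The Kraus space varies continuously on $\OO$. Hence there are an open neighborhood $\OO'\subseteq\OO$ of $\Phi_1$ and a constant $C'$ such that
\begin{equation}\label{eq:ext}\tag{E1}
\|Y\|_\diamond\leq C'\|Y^*(I)\|
\end{equation}
whenever $\Phi\in\OO'$ and $J(Y)$ is Hermitian and supported on $K(\Phi)$.

Suppose that a mixture of sequences over $\mathcal C$ is within $\epsilon$ of $\Phi\in\OO'$. By Eq.~\eqref{eq:leak} and linearity, some sequence $\Psi$ in the mixture has $\ell_{K(\Phi)}(\Psi)\leq d\epsilon$. Put $P=P_{K(\Phi)}$ and define $\Psi'$ by $J(\Psi')=PJ(\Psi)P$. The Cauchy--Schwarz inequality gives
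\[
\|J(\Psi)-J(\Psi')\|_1\leq2\|(1-P)J(\Psi)\|_1\leq2\sqrt{d\,\ell_{K(\Phi)}(\Psi)}\leq2d\sqrt\epsilon .
\]
Both $\Psi$ and $\Phi$ preserve the trace, so $(\Psi'-\Phi)^*(I)=(\Psi'-\Psi)^*(I)=O(\sqrt\epsilon)$. Applying Eq.~\eqref{eq:ext} to $\Psi'-\Phi$ yields $\|\Psi-\Phi\|_\diamond=O(\sqrt\epsilon)$, uniformly on $\OO'$.

Thus $\mathcal C$ compiles $\OO'$ to accuracy $O(\sqrt\epsilon)$ without any mixing. Lemma 2 gives $|\mathcal C|=\Omega(\epsilon^{-\beta_d/2})$, which completes the proof.

\end{document}
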